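# Learning to Coordinate through Approximate Common Knowledge: A Shared-Quantile Policy Gradient Algorithm and Near-Optimal Finite-Time Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter sharing is widely used to help agents coordinate in multi-agent reinforcement learning (MARL). Its usual guarantee is stationarity, which good and bad equilibria satisfy alike. In this paper, we ask which equilibria are learned when the shared part of a policy is *approximately common knowledge*. Specifically, we study partially personalized policies whose shared part is one random number, held by all agents up to small independent errors. Each agent trains its personalized part by policy gradient on its own reward.

We show that in every supermodular game with $K$ ordered actions, average play is $\epsilon$-*sequentially obedient* after
$$\mathcal O\Big(\log K\cdot\big(K\epsilon^{-2}+\min\{K\epsilon^{-3},\epsilon^{-4}\}\big)\Big)$$
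rounds, whatever the number of agents. Sequential obedience refines coarse correlated equilibrium. In potential games, it singles out exactly the global maximizers of the potential. A lower bound matches all three regimes of this rate up to the factor $\log K$, even for a centralized learner. To our knowledge, this is the first payoff-based rule that maximizes the potential per agent, in every supermodular potential game, in time independent of the number of agents.

## 1 Introduction

We consider agents that repeatedly act in a common environment and benefit from matching one another's behavior. Such problems have many equilibria. Leaving a poor one may require many agents to move together, so local learning rules tend to stay there.

Zeng, Chen, Garcia and Hong [1] proposed to split each policy into a *shared* part, on which the agents approximately agree, and a *personalized* part. They observed that sharing leads more often to the efficient equilibria of a coordination game, and suggested that it does so by creating approximate common knowledge. Their theorem concerns stationarity, and treats disagreement in the shared part as an error. This raises the following question:

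*If the shared parameter supplies approximate common knowledge and nothing else, which equilibria do the personalized parts learn, and how fast?*

**Related Works.** Analyses of decentralized actor-critic methods establish stationarity [1, 2], and independent policy gradient reaches approximate Nash equilibria in potential games [3]. Neither guarantee selects among equilibria. Indeed, in a team game, every strict equilibrium is a strict local maximum among product policies, however these are parameterized.

A second line of work studies selection directly. Log-linear learning selects potential maximizers in the long run [4, 5], but can need time exponential in the number $N$ of agents, even in binary network coordination games [6]. The finite-time bound of [7] for general potential games is also exponential in $N$. Faster bounds assume interchangeable agents [7, 8], or the spread of one superior action when everyone plays the same $2\times2$ game [9]. A common random signal is used in [10] to learn efficient correlated play asymptotically.

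A third line is the theory of global games, where noisy observation of a common variable selects one equilibrium for rational players [11, 12]. We borrow from it the signal structure and the notion of a local potential [12, 13]. Sequential obedience for binary actions is due to Morris, Oyama and Takahashi [14], who use it in information design. Asymptotic learning results for global games appear in [15, 16].

Finally, coupling actions through a common quantile underlies the Lovász extension [17, 18] and bandit submodular minimization [19, 20, 21]. There, one learner observes the objective itself, and the number of samples must grow with $N$ [20]. In our problem nobody observes a potential, and none need exist. Gradient ascent over the quantiles of a monotone strategy was used for bidding in [22].

**Our Contributions.** We propose the Shared-Quantile Policy Gradient (SQPG) algorithm, which draws the shared parameter at random instead of training it. We show that the disagreement between the agents' copies turns each policy gradient into an evaluation of *joint* moves. As a result, ordinary no-regret updates give sequential obedience in every supermodular game.

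We determine the minimax rate for this task up to a logarithmic factor in $K$. It does not depend on $N$. For supermodular potential games, it gives accuracy $\epsilon$ per agent in $\mathcal O(K\log K/\epsilon^3)$ rounds, and the exponent $3$ is optimal. We then apply the result to networked teams and to the coordination game of [1].

## 2 Preliminaries

In this section, we introduce the model. As in the coordination experiment of [1], the environment has a single state.

There are $N\ge2$ agents, each with actions $\mathcal A=\{0,\dots,K-1\}$, where $K\ge2$. In round $t$ they play a profile $\boldsymbol a_t\in\mathcal A^N$, and agent $i$ observes a reward $R_{i,t}$ with mean $r_i(\boldsymbol a_t)$. The *average play* is
$$\nu_T:=\frac1T\sum_{t=1}^T\operatorname{Law}(\boldsymbol a_t).$$

For $1\le k\le K-1$, define the marginal gain
$$\Delta_{ik}(\boldsymbol a_{-i}):=r_i(k,\boldsymbol a_{-i})-r_i(k-1,\boldsymbol a_{-i}).$$
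The game is *supermodular* if every $\Delta_{ik}$ is nondecreasing in $\boldsymbol a_{-i}$. A distribution $\nu$ is an *$\epsilon$-coarse correlated equilibrium* if $\mathbb E_\nu[r_i(b,\boldsymbol a_{-i})-r_i(\boldsymbol a)]\le\epsilon$ for all $i$ and $b\in\mathcal A$.

A function $f$ is a *potential* if $f(k,\boldsymbol a_{-i})-f(k-1,\boldsymbol a_{-i})=\Delta_{ik}(\boldsymbol a_{-i})$ always holds. More generally, $f$ is a *local potential at $\boldsymbol a^*$*, with weights $\lambda_i\ge0$, if
$$f(k,\boldsymbol a_{-i})-f(k-1,\boldsymbol a_{-i})\ \begin{cases}\le\lambda_i\Delta_{ik}(\boldsymbol a_{-i}),&k\le a_i^*,\\ \ge\lambda_i\Delta_{ik}(\boldsymbol a_{-i}),&k>a_i^*.\end{cases}\tag{1}$$
This is the condition of [12, 13] with one weight per agent. A potential is a local potential at every profile, with unit weights.

We write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum, $e_b$ for a unit vector, and $\mathbb E_t$ for expectation given the rounds before $t$.

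## 3 The Proposed Shared-Quantile Policy Gradient Algorithm

### 3.1 The Proposed Formulation

First, we describe the policies. Agent $i$ has parameters $\theta_i=\{\theta_i^s,\theta_i^p\}$, with shared part $\theta_i^s\in\mathbb R$ and personalized part $\theta_i^p\in\mathbb R^K$. Define
$$p_i:=\operatorname{softmax}(\theta_i^p),\qquad c_{ik}:=1-\sum_{b\ge k}p_i(b),\qquad A_i(y):=\#\{1\le k\le K-1:\ c_{ik}\le y\}.\tag{2}$$
The agent plays $A_i(\theta_i^s)$. This is the $\theta_i^s$-quantile of $p_i$ when $\theta_i^s\in[0,1]$, and an extreme action otherwise.

Second, we describe the target. A *path* $\Gamma$ is a sequence of profiles from $(0,\dots,0)$ to $(K-1,\dots,K-1)$ in which each step raises one agent's action by one. Step $(i,k)$ moves agent $i$ from $k-1$ to $k$, and $\Gamma^{ik}$ denotes the other agents' actions at that step. The *path payoff* of action $b$ is
$$\ell_i^\Gamma(b):=\sum_{k=1}^b\Delta_{ik}(\Gamma^{ik}).$$

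**Definition 1.** For a distribution $\nu$ on profiles, let
$$\operatorname{Gap}(\nu):=\min\ \max_{i,b}\ \mathbb E\big[\ell_i^\Gamma(b)-\ell_i^\Gamma(a_i)\big],\tag{3}$$
where the minimum is over random pairs $(\boldsymbol a,\Gamma)$ with $\boldsymbol a\sim\nu$ and $\boldsymbol a\in\Gamma$. We call $\nu$ *$\epsilon$-sequentially obedient* if $\operatorname{Gap}(\nu)\le\epsilon$.

Thus a deviation must be unprofitable even when the agents ahead of the deviator on a random path have already moved in the same direction. For $K=2$ and $\epsilon=0$, the cases $b=0$ and $b=1$ are the weak, complete-information forms of sequential obedience and reverse sequential obedience in [14]. Definition 1 extends them to many actions.

For example, consider a two-agent stag hunt. Action $0$ pays $q\in(0,1)$. Action $1$ pays $1$ if matched and $0$ otherwise. Both unanimous profiles are strict equilibria. On either path, the first mover gains $-q$ and the second gains $1-q$. Hence $(0,0)$ has gap $(\frac12-q)_+$ and $(1,1)$ has gap $(q-\frac12)_+$, so only a risk-dominant equilibrium has gap zero.

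### 3.2 The Proposed Algorithm

For a width $\delta>0$, define the density
$$\rho(z):=\frac{15}{16\delta}\Big(1-\frac{z^2}{\delta^2}\Big)^2\mathbf 1\{|z|\le\delta\},\qquad\text{for which}\qquad\int_{-\delta}^{\delta}\frac{\rho'(z)^2}{\rho(z)}\,dz=\frac{10}{\delta^2}.\tag{4}$$

**Assumption 1 (Shared Draw).** In each round, all agents have access to a fresh draw $u_t$, uniform on $[-\delta,1+\delta]$. Each agent also makes an independent private draw $z_{i,t}\sim\rho$.

The shared draws carry no information about the game and can be generated before play starts.

> **Algorithm 1: Shared-Quantile Policy Gradient (SQPG)**
>
> **Input:** horizon $T$, width $\delta$, stepsize $\alpha$. Set $\theta^p_{i,1}=0$ for all $i$.
>
> For $t=1,\dots,T$, each agent $i$ does the following:
> 1. Set $\theta^s_{i,t}=u_t+z_{i,t}$.
> 2. Play $a_{i,t}=A_i(\theta^s_{i,t})$, using (2) with $\theta^p_{i,t}$, and observe $R_{i,t}$.
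> 3. Form $g_{i,t}=(R_{i,t}-1)\,\psi_{i,t}$, with $\psi_{i,t}$ given by (5).
> 4. Update $\theta^p_{i,t+1}=\theta^p_{i,t}+\alpha g_{i,t}$.

**Action Selection.** The copies $\theta^s_{i,t}$ agree within $2\delta$. Given $u_t=u$, the agents act independently, with probabilities $\pi_i(a\mid u):=\mathbb P(A_i(u+z_i)=a)$.

**Policy Optimization.** Write $\rho_k:=\rho(c_{ik}-u_t)$ for $1\le k\le K-1$, and $\rho_0:=\rho_K:=0$. If agent $i$ plays $a$, its score with respect to $p_i(b)$ is
$$\psi_{i,t}(b):=\frac{\partial\log\pi_i(a\mid u_t)}{\partial p_i(b)}=\frac{\rho_a\mathbf 1\{b\ge a\}-\rho_{a+1}\mathbf 1\{b\ge a+1\}}{\pi_i(a\mid u_t)}.\tag{5}$$
Line 4 is therefore an entropic mirror ascent step on $p_i$, with baseline $1$. Each round costs $\mathcal O(K)$ operations per agent. No agent needs to know $N$, or to see another agent's action or reward.

## 4 Theoretical Results

We first state two assumptions on the game. Assumptions 1–3 are in force throughout this section.

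**Assumption 2 (Bounded Reward).** We have $r_i\in[0,1]$ and $R_{i,t}\in[0,1]$. Given the past and all draws of round $t$, the mean of $R_{i,t}$ is $r_i(\boldsymbol a_t)$.

**Assumption 3 (Complementarity).** The game is supermodular.

No symmetry, sparsity or pairwise structure is required. Our first result describes what sequential obedience selects. Its proof is in Appendix B.

**Proposition 1.** *Suppose $\operatorname{Gap}(\nu)\le\epsilon$.*

*(a) The distribution $\nu$ is an $\epsilon$-coarse correlated equilibrium.*

*(b) If $f$ is a local potential at $\boldsymbol a^*$, then $\mathbb E_\nu f\ge f(\boldsymbol a^*)-\epsilon\sum_i\lambda_i$.*

*Moreover, in a potential game, a distribution has gap at most $0$ if and only if it is supported on global maximizers of the potential.*

Next, we connect the algorithm with paths. Fix the personalized parameters and private draws of round $t$, and let $u$ increase. Agent $j$ takes step $(j,k)$ at $u=c_{jk}-z_{j,t}$. These values are almost surely distinct, so they define a path $\Gamma_t$. This path contains $\boldsymbol a_t$, and is independent of $u_t$ given the past. The following identity is proved in Appendix C.

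**Proposition 2.** *For every agent $i$ and action $b$,*
$$\mathbb E_t[g_{i,t}(b)]=\frac{1}{1+2\delta}\,\mathbb E_t\big[\ell_i^{\Gamma_t}(b)\big].$$

The reason is that moving a cutoff matters only when the agent's copy lies at that cutoff. At that moment, exactly the earlier steps of $\Gamma_t$ have been taken.

The score (5) can be very large when cutoffs are close together. To control it, define
$$S_p(x):=\log\sum_bp(b)e^{x(b)}-\langle p,x\rangle,\qquad V:=K+5\min\{K/\delta,\ 1/\delta^2\}.$$
The next bound holds uniformly over policies. Its proof is in Appendix D.

**Proposition 3.** *For every $\alpha>0$, we have $\mathbb E_t[S_{p_{i,t}}(\alpha g_{i,t})]\le\alpha^2V$.*

Combining Propositions 2 and 3 and choosing the width gives the main result, proved in Appendix E.

**Theorem 1 (Convergence of SQPG).** *Run Algorithm 1 with*
$$\delta=\min\Big\{\Big(\frac{K\log K}{T}\Big)^{1/3},\ \Big(\frac{\log K}{T}\Big)^{1/4}\Big\},\qquad\alpha=\sqrt{\frac{\log K}{VT}}.$$
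*Then, for every $N$,*
$$\operatorname{Gap}(\nu_T)\le\varepsilon(K,T):=2\sqrt{\frac{K\log K}{T}}+7\delta.\tag{6}$$

**Corollary 1 (Equilibrium selection).** *In the setting of Theorem 1, if $f$ is a local potential at $\boldsymbol a^*$, then*
$$f(\boldsymbol a^*)-\mathbb E_{\nu_T}f\le\varepsilon(K,T)\sum_i\lambda_i.$$
*In particular, every potential satisfies $\frac1N(\max f-\mathbb E_{\nu_T}f)\le\varepsilon(K,T)$.*

The algorithm does not know $f$, $\boldsymbol a^*$ or the weights. If $\boldsymbol a^*$ is the unique maximizer of $f$, the expected fraction of rounds spent elsewhere tends to zero. Accuracy $\epsilon$ in the *total* potential takes $\mathcal O(N^3K\log K/\epsilon^3)$ rounds.

Communication cannot substantially improve these rates. Call a learner *centralized* if it sees all past actions and rewards and chooses the whole profile. The following result is proved in Appendix F.

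**Theorem 2 (Lower bound).** *There is an absolute constant $c>0$ such that the following holds for all $N\ge2$, all $T\ge K\ge2$ and every centralized learner.*

*(a) In some supermodular game with Bernoulli rewards,*
$$\operatorname{Gap}(\nu_T)\ge c\Big(\sqrt{K/T}+\min\big\{(K/T)^{1/3},\ T^{-1/4}\big\}\Big).$$

*(b) In some supermodular potential game with Bernoulli rewards,*
$$\tfrac1N\big(\max f-\mathbb E_{\nu_T}f\big)\ge c\big(\sqrt{K/T}+T^{-1/3}\big).$$

Up to a factor $\mathcal O(\log K)$, the minimax number of rounds for $\epsilon$-sequential obedience, for small $\epsilon$, is therefore as follows.

| Number of actions | Rounds |
|---|---|
| $K\le\epsilon^{-1}$ | $K\epsilon^{-3}$ |
| $\epsilon^{-1}\le K\le\epsilon^{-2}$ | $\epsilon^{-4}$ |
| $K\ge\epsilon^{-2}$ | $K\epsilon^{-2}$ |

Two remarks are in order. First, in the last regime, selection among any number of agents costs essentially as much as one $K$-armed bandit. Second, the hard games for the first two regimes come in pairs that agree on every unanimous profile. A learner must miscoordinate to tell them apart. In SQPG, the disagreement in the shared parameter supplies this miscoordination.

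## 5 Applications

In this section, we give two consequences for the problems studied in [1]. Both are proved in Appendix G.

**Networked Teams:** The objective in [1] is the team reward $\bar r=\frac1N\sum_jr_j$. Suppose that $r_j$ depends on $a_i$ only if $j\in\mathcal N_i$, where $|\mathcal N_i|\le d$. Let agent $i$ run SQPG on the feedback $\frac1d\sum_{j\in\mathcal N_i}R_{j,t}$.

**Corollary 2.** *Suppose Assumptions 1–2 hold and the game with common reward $\bar r$ is supermodular. Then*
$$\max\bar r-\mathbb E_{\nu_T}\bar r\le d\,\varepsilon(K,T).$$

The team thus approaches its global optimum at a rate independent of its size, exchanging one scalar per link and round.

**Coordination Game:** The game in [1] has unordered actions. It belongs to the family
$$r_i(\boldsymbol a)=h_i(a_i)+\sum_{j\ne i}w_{ij}\mathbf 1\{a_i=a_j\},\qquad w_{ij}=w_{ji}\ge0,$$
whose potential is $f(\boldsymbol a)=\sum_ih_i(a_i)+\sum_{i<j}w_{ij}\mathbf 1\{a_i=a_j\}$. These games need not be supermodular when $K\ge3$.

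We handle them with the expansion moves of [23], starting from any profile $\boldsymbol a_0$. In each round, the agents also share an independent uniform proposal $b_t\in\mathcal A$. Each agent keeps one binary SQPG learner per proposal, tuned for horizon $T/K$. The learner for $b_t$ decides whether the agent repeats its previous action or switches to $b_t$.

**Corollary 3.** *Suppose Assumptions 1–2 hold and $T\ge K$. For every profile $\boldsymbol a^*$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb Ef(\boldsymbol a_t)\ge f(\boldsymbol a^*)-\sum_{i<j}w_{ij}\mathbf 1\{a_i^*\ne a_j^*\}-\mathcal O\big(NK^{4/3}T^{-1/3}\big).$$

In [1], $K=8$, $h_i(a)=(a-3.5)^2$ and $w_{ij}=1$. Divide these rewards by $N+12$, and replace the Gumbel noise by any noise allowed by Assumption 2. The efficient equilibria, all-$0$ and all-$7$, maximize $f$ and make the subtracted sum vanish. Every other profile loses at least $(N-1)/(N+12)$ in potential. Hence, from any starting profile, the expected fraction of rounds outside the efficient equilibria is $\mathcal O(NT^{-1/3})$.

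## 6 Conclusion

This paper shows that one approximately shared random parameter changes what independent policy gradient learns. In supermodular games it yields sequential obedience, and hence potential maximization, at a rate independent of the number of agents. The rate for sequential obedience is minimax optimal up to a logarithm in $K$.

Our guarantees concern expected average play in one-state games, and do not cover a shared parameter trained by gradient. For the narrower goal of potential maximization, our bounds match for fixed $K$ and, up to a logarithm, for $K\ge\sqrt T$. The range in between remains open.

## Appendix A: Auxiliary Lemmas

For potentials, part (c) below is the classical greedy inequality behind the Lovász extension [17, 18].

**Lemma 1.** *Suppose Assumptions 2–3 hold. Let $\Gamma$ be a path and $\boldsymbol a\in\Gamma$.*

*(a) $|\ell_i^\Gamma(b)-\ell_i^\Gamma(b')|\le1$ for all $i,b,b'$.*

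*(b) $\ell_i^\Gamma(b)-\ell_i^\Gamma(a_i)\ge r_i(b,\boldsymbol a_{-i})-r_i(\boldsymbol a)$ for all $i,b$.*

*(c) If $f$ is a local potential at $\boldsymbol a^*$, then $\sum_i\lambda_i\big(\ell_i^\Gamma(a_i^*)-\ell_i^\Gamma(a_i)\big)\ge f(\boldsymbol a^*)-f(\boldsymbol a)$.*

*Proof.* (a) Let $b>b'$. In $\sum_{k=b'+1}^b\Delta_{ik}(\Gamma^{ik})$, replace every $\Gamma^{ik}$ by the lowest profile to get a lower bound, or by the highest profile to get an upper bound. Each bound telescopes to a difference of two rewards.

(b) If $k>a_i$, step $(i,k)$ comes after $\boldsymbol a$, so $\Delta_{ik}(\Gamma^{ik})\ge\Delta_{ik}(\boldsymbol a_{-i})$. If $k\le a_i$, the reverse inequality holds. Sum over the levels between $a_i$ and $b$.

(c) The left side equals $U-D$, where
$$U=\sum_i\sum_{a_i<k\le a_i^*}\lambda_i\Delta_{ik}(\Gamma^{ik}),\qquad D=\sum_i\sum_{a_i^*<k\le a_i}\lambda_i\Delta_{ik}(\Gamma^{ik}).$$

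Apply $\boldsymbol x\mapsto\boldsymbol x\wedge\boldsymbol a^*$ to the part of $\Gamma$ after $\boldsymbol a$. The image climbs from $\boldsymbol a\wedge\boldsymbol a^*$ to $\boldsymbol a^*$ by exactly the steps in $U$, with the other agents' actions weakly lowered. Supermodularity and (1) give $U\ge f(\boldsymbol a^*)-f(\boldsymbol a\wedge\boldsymbol a^*)$.

Apply $\boldsymbol x\mapsto\boldsymbol x\vee(\boldsymbol a\wedge\boldsymbol a^*)$ to the part before $\boldsymbol a$. The image climbs from $\boldsymbol a\wedge\boldsymbol a^*$ to $\boldsymbol a$ by exactly the steps in $D$, with the other agents' actions weakly raised. Hence $D\le f(\boldsymbol a)-f(\boldsymbol a\wedge\boldsymbol a^*)$. Subtracting proves the claim. ∎

The next lemma collects standard facts about exponential weights; see, e.g., [24].

**Lemma 2.** *The function $S_p$ is convex and nonnegative, and $S_p(0)=0$. Moreover:*

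*(a) $S_p(-x)\le\frac12\sum_bp(b)x(b)^2$ whenever $x\ge0$.*

*(b) $S_p(x)\le\frac18(\max_bx(b)-\min_bx(b))^2$.*

*(c) If $\theta_1=0$, $\theta_{t+1}=\theta_t+\alpha g_t$ and $p_t=\operatorname{softmax}(\theta_t)$, then for every $b$,*
$$\alpha\sum_{t=1}^T\langle g_t,e_b-p_t\rangle\le\log K+\sum_{t=1}^TS_{p_t}(\alpha g_t).$$

*Proof.* Convexity is that of log-sum-exp, and nonnegativity is Jensen's inequality. Part (a) follows from $\log y\le y-1$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Part (b) is Hoeffding's lemma. For (c), telescoping gives
$$\theta_{T+1}(b)\le\log\sum_{b'}e^{\theta_{T+1}(b')}=\log K+\sum_{t=1}^T\big(S_{p_t}(\alpha g_t)+\alpha\langle p_t,g_t\rangle\big).\qquad∎$$

## Appendix B: Proof of Proposition 1

Parts (a) and (b) follow by taking expectations in Lemma 1(b) and 1(c). In a potential game, part (b) shows that a distribution with gap at most $0$ is supported on maximizers.

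For the converse, couplings can be mixed, so it suffices to treat a single maximizer $\boldsymbol a$. By the minimax theorem, it is enough to find, for any weights $\mu_{ib}\ge0$, a path through $\boldsymbol a$ for which the following quantity is nonpositive:
$$\sum_{i,b}\mu_{ib}\big(\ell_i^\Gamma(b)-\ell_i^\Gamma(a_i)\big)=\sum_i\sum_{k>a_i}w_{ik}\Delta_{ik}(\Gamma^{ik})+\sum_i\sum_{k\le a_i}w_{ik}\big(-\Delta_{ik}(\Gamma^{ik})\big).$$
Here $w_{ik}=\sum_{b\ge k}\mu_{ib}$ for $k>a_i$, and $w_{ik}=\sum_{b<k}\mu_{ib}$ for $k\le a_i$.

On each side of $a_i$, these weights do not increase as $k$ moves away from $a_i$. We can therefore leave $\boldsymbol a$ upward, taking the steps in order of nonincreasing weight, and do the same downward. Summation by parts writes each of the two sums as a nonnegative combination of terms $f(\boldsymbol x)-f(\boldsymbol a)\le0$. ∎

## Appendix C: Proof of Proposition 2

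The computation is a perturbed version of Owen's diagonal formula for the Shapley value [25]. Condition on the past and drop the index $t$.

If $\pi_i(a\mid u)=0$, then $\rho_a=\rho_{a+1}=0$. This is because $\rho$ is continuous and every action occupies an interval of positive length. Given $u$, the actions are independent. Hence (5) and Assumption 2 give
$$\begin{aligned}\mathbb E[g_i(b)\mid u]&=\sum_a\big(\rho_a\mathbf 1\{b\ge a\}-\rho_{a+1}\mathbf 1\{b\ge a+1\}\big)\,\mathbb E[r_i(a,\boldsymbol a_{-i})-1\mid u]\\&=\sum_{k=1}^b\rho(c_{ik}-u)\,\mathbb E[\Delta_{ik}(\boldsymbol a_{-i})\mid u].\end{aligned}$$

Since $c_{ik}\in[0,1]$, the function $u\mapsto\rho(c_{ik}-u)$ is supported in $[-\delta,1+\delta]$. Averaging over $u$ and substituting $z_i=c_{ik}-u$ yields
$$\mathbb E[g_i(b)]=\frac1{1+2\delta}\sum_{k=1}^b\mathbb E\Big[\Delta_{ik}\Big(\big(A_j(c_{ik}-z_i+z_j)\big)_{j\ne i}\Big)\Big],$$
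where all the $z_j$ are independent with density $\rho$. The profile inside $\Delta_{ik}$ is $\Gamma^{ik}$. ∎

## Appendix D: Proof of Proposition 3

Condition on the past and drop the indices $i,t$. Put $y=u+z$, and note that $c_0=0$ and $c_K=1$.

**Step 1: the score is a conditional expectation.** Let $\omega_b$ be the continuous function that equals $1$ on $(-\infty,c_b]$, equals $0$ on $[c_{b+1},\infty)$, and is linear in between. Then $\omega_b(c_k)=\mathbf 1\{b\ge k\}$. Define
$$X(b):=\frac{\mathbf 1\{c_b\le y<c_{b+1}\}}{p(b)},\qquad Y(b):=-\omega_b(y)\frac{\rho'(z)}{\rho(z)}.$$
For fixed $u$ and almost every $y$,
$$\big(X(b)+Y(b)\big)\rho(y-u)=-\frac{d}{dy}\big[\omega_b(y)\rho(y-u)\big].$$
Integrate over the interval $\{y:A(y)=a\}$. An infinite endpoint contributes zero, in agreement with $\rho_0=\rho_K=0$. The result is the numerator of (5). Therefore
$$\psi=\mathbb E[X+Y\mid u,a].\tag{7}$$

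**Step 2: bounding the two terms.** Since $S_p$ is convex, nonnegative and zero at the origin,
$$S_p(\alpha g)\le(1-R)\,S_p(-\alpha\psi)\le S_p(-\alpha\psi).$$

Let $E$ be the event that $u$ is within $\delta$ of one of $c_1,\dots,c_{K-1}$. Outside $E$ we have $\psi=0$, and $\mathbb P(E)\le\min\{1,2K\delta\}$. By (7), conditional Jensen and convexity,
$$\mathbb E\,S_p(\alpha g)\le\tfrac12\mathbb E\,S_p(-2\alpha X)+\tfrac12\mathbb E\big[\mathbf 1_E\,S_p(-2\alpha Y)\big].$$

The density of $y$ is at most $1$. By Lemma 2(a), the first term is at most
$$\alpha^2\sum_b\frac{\mathbb P(c_b\le y<c_{b+1})}{p(b)}\le\alpha^2K.$$

The coordinates of $Y$ lie in an interval of length $|\rho'(z)/\rho(z)|$, and $z$ is independent of $E$. By Lemma 2(b) and (4), the second term is at most
$$\frac{\alpha^2}{4}\cdot\frac{10}{\delta^2}\cdot\min\{1,2K\delta\}\le5\alpha^2\min\{K/\delta,\ 1/\delta^2\}.\qquad∎$$

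## Appendix E: Proof of Theorem 1 and Corollary 1

Fix $i$ and $b$. Condition on the past and on all private draws of round $t$, which fixes $\Gamma_t$. The copy $\theta^s_{i,t}$ is then uniform on an interval of length $1+2\delta$ that contains $[0,1]$. Given that it falls in $[0,1]$, the action has law $p_{i,t}$. Otherwise we use Lemma 1(a). Together with Proposition 2, this gives
$$\begin{aligned}\mathbb E_t\big[\ell_i^{\Gamma_t}(b)-\ell_i^{\Gamma_t}(a_{i,t})\big]&\le\frac{\mathbb E_t\langle\ell_i^{\Gamma_t},e_b-p_{i,t}\rangle}{1+2\delta}+2\delta\\&=\mathbb E_t\langle g_{i,t},e_b-p_{i,t}\rangle+2\delta.\end{aligned}$$

Sum over $t$, and apply Lemma 2(c) and Proposition 3:
$$\sum_{t=1}^T\mathbb E\big[\ell_i^{\Gamma_t}(b)-\ell_i^{\Gamma_t}(a_{i,t})\big]\le\frac{\log K}{\alpha}+(\alpha V+2\delta)T.\tag{8}$$

The choice of $\delta$ ensures that $\min\{K/\delta,\delta^{-2}\}\log K/T\le\delta^2$. With the stated $\alpha$, the right side of (8), divided by $T$, equals
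$$2\sqrt{\frac{V\log K}{T}}+2\delta\le2\sqrt{\frac{K\log K}{T}}+(2\sqrt5+2)\delta\le\varepsilon(K,T).$$

The pair $(\boldsymbol a_t,\Gamma_t)$ at an independent uniform time $t$ is admissible in (3). This proves Theorem 1. Corollary 1 then follows from Proposition 1(b). ∎

**Remark 1.** Propositions 2 and 3 concern one round at a time. Hence (8) remains valid if the supermodular game changes between rounds, provided that it is determined before $u_t$ and the private draws. The learner may also skip rounds chosen before these draws, by setting $g_{i,t}=0$. The sum in (8) then runs over the active rounds, and $T$ on the right becomes their expected number.

## Appendix F: Proof of Theorem 2

Each bound is a sum of two terms, so it suffices to prove the terms separately. All rewards below are independent Bernoulli variables given the profile.

**Step 1: the term $\sqrt{K/T}$.** We use the bandit lower bound of [24, Theorem 5.1 and its proof]. For $T\ge K\ge2$, there is a prior over $K$-armed Bernoulli bandits under which every algorithm has expected regret at least $c_0\sqrt{KT}$ against the arm with the best mean. Here $c_0>0$ is absolute.

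Give each agent an independent bandit from this prior. The resulting game is supermodular, with potential $\sum_ir_i(a_i)$, and $\ell_i^\Gamma(b)=r_i(b)-r_i(0)$. For each agent, the other bandits supply only independent randomness. So for some realization of the game, the regret per agent and per round is at least $c_0\sqrt{K/T}$. This bounds the left sides of both (a) and (b) from below.

**Step 2: two nearby games.** Fix an integer $m$ with $1\le m\le\min\{K-1,T^{1/4}\}$. Put
$$\tau:=\tfrac1{20}(m^4/T)^{1/3}\le\tfrac1{20},\qquad\eta:=\tau/m.$$
Only agents $1$ and $2$ matter, and all others receive constant rewards. Actions above $m$ are copies of $m$. Steps of other agents and steps above level $m$ have zero gain, so we may project profiles and paths onto $\{0,\dots,m\}^2$.

For $\sigma\in\{-1,+1\}$ and $\{i,j\}=\{1,2\}$, define
$$r_i^\sigma(\boldsymbol a):=\frac12+\frac{\varphi(a_i-a_j)+\sigma\eta\operatorname{sign}(a_i-a_j)}{8m},\qquad\varphi(s):=-|s|-(|s|-1)_+,$$
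where $\operatorname{sign}(0)=0$. These means lie in $[\frac14,\frac12]$. The marginal gains are as follows.

| $k-a_j$ | $\le-1$ | $0$ | $1$ | $\ge2$ |
|---|---|---|---|---|
| $8m\,\Delta_{ik}(a_j)$ | $2$ | $1+\sigma\eta$ | $-1+\sigma\eta$ | $-2$ |

They are nondecreasing in $a_j$, so both games are supermodular.

**Step 3: path payoffs.** Call a step *touching* if it starts or ends on the diagonal. After scaling by $8m$, the gain of a step is the change in $\varphi(a_1-a_2)$, plus $\sigma\eta$ if the step is touching. For $\boldsymbol a\in\Gamma$, let $H(\boldsymbol a)$ count the touching steps before $\boldsymbol a$. Then
$$8m\big(\ell_1^\Gamma(a_1)+\ell_2^\Gamma(a_2)\big)=\varphi(a_1-a_2)+\sigma\eta H(\boldsymbol a).\tag{9}$$

Let $x_k:=\mathbf 1\{(k,k)\notin\Gamma\}$, so that $x_0=x_m=0$. Of the two steps at level $k$, the earlier changes $\varphi$ by $-1-x_{k-1}$, and the later changes it by $1+x_k$. Let $H_b$ count the touching steps at levels at most $b$. Summing over these levels gives
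$$8m\big(\ell_1^\Gamma(b)+\ell_2^\Gamma(b)\big)=x_b+\sigma\eta H_b.\tag{10}$$
The path has $2m$ steps, and exactly $2\sum_bx_b$ of them are not touching.

**Step 4: a small gap reveals $\sigma$.** Suppose that $\operatorname{Gap}(\nu_T)\le\tau/(64m)$ in game $\sigma$, and take an optimal coupling in (3). Add the constraints of the two agents, and use (9), (10) and $-\varphi(s)\ge\mathbf 1\{s\ne0\}$. For every $b\in\{0,\dots,m\}$,
$$\mathbb Ex_b+\mathbb P(a_1\ne a_2)+\sigma\eta\,\mathbb E[H_b-H(\boldsymbol a)]\le\tau/4.\tag{11}$$

Since $|H_b-H(\boldsymbol a)|\le2m$, both $\mathbb Ex_b$ and $\mathbb P(a_1\ne a_2)$ are at most $9\tau/4$. The expected number of non-touching steps is thus at most $2m\cdot9\tau/4\le m/4$.

If $\sigma=+1$, take $b=m$ in (11). The expected number of touching steps after $\boldsymbol a$ is at most $\tau/(4\eta)=m/4$, so $\mathbb E[2m-a_1-a_2]\le m/2$. If $\sigma=-1$, take $b=0$ to get $\mathbb E[a_1+a_2]\le m/2$ in the same way. In summary, under $\nu_T$,
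$$\mathbb P(a_1\ne a_2)\le\frac{9\tau}4,\qquad\mathbb E\,\frac{a_1+a_2}{2m}\ \begin{cases}\ge3/4,&\sigma=+1,\\ \le1/4,&\sigma=-1.\end{cases}\tag{12}$$

**Step 5: no learner satisfies (12) for both signs.** Suppose that one does, and let $P_\pm$ be the laws of its histories. The statistic $\frac1T\sum_t(a_{1,t}+a_{2,t})/(2m)$ lies in $[0,1]$, and its two means differ by at least $\frac12$. So the total variation distance is at least $\frac12$. Pinsker's inequality gives $\operatorname{KL}(P_+\|P_-)\ge\frac12$.

On the diagonal, the two games coincide. Off the diagonal, each of the two means differs between the games by $\tau/(4m^2)$. The Bernoulli bound $\operatorname{kl}(p,q)\le(p-q)^2/(q(1-q))$ shows that such a round contributes at most $2\tau^2/(3m^4)$. By the chain rule and (12),
$$\operatorname{KL}(P_+\|P_-)\le\frac{9\tau T}{4}\cdot\frac{2\tau^2}{3m^4}=\frac{3}{16000},$$
a contradiction.

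Therefore one of the two games has
$$\operatorname{Gap}(\nu_T)>\frac{\tau}{64m}=\frac{(m/T)^{1/3}}{1280}.$$
Taking $m=\min\{K-1,\lfloor T^{1/4}\rfloor\}\ge\frac12\min\{K,T^{1/4}\}$ proves (a).

**Step 6: potential games.** Take $m=1$, so that $\eta=\tau=T^{-1/3}/20$. Game $\sigma$ then has the potential
$$f(0,0)=0,\qquad f(0,1)=f(1,0)=\frac{-1+\sigma\tau}{8},\qquad f(1,1)=\frac{\sigma\tau}4.$$
Off-diagonal profiles lose at least $\frac18$ relative to the maximum, and every nonoptimal profile loses at least $\tau/4$. An expected loss of at most $\tau/32$ therefore implies (12). By Step 5, the loss averaged over a uniform sign is at least $\tau/64$.

Now form $\lfloor N/2\rfloor$ disjoint pairs with independent uniform signs, and add their potentials. Given the other signs, the remaining pairs can be simulated, so the bound applies to each pair. For some choice of signs, the total loss is at least $\lfloor N/2\rfloor\tau/64$. This proves (b). ∎

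## Appendix G: Proofs of Corollaries 2 and 3

**Proof of Corollary 2.** The modified feedback lies in $[0,1]$. Its marginal gains are the increments of $f=N\bar r/d$, because the omitted rewards do not depend on $a_i$. The modified game is thus supermodular with potential $f$. Corollary 1 gives $\max f-\mathbb E_{\nu_T}f\le N\varepsilon(K,T)$, which is the claim. ∎

**Proof of Corollary 3.** Fix a previous profile $\boldsymbol a$ and a proposal $b$. If the others play $x_j\in\{a_j,b\}$, agent $i$ gains
$$h_i(b)-h_i(a_i)+\sum_{j\ne i}w_{ij}\big(\mathbf 1\{x_j=b\}-\mathbf 1\{x_j=a_i\}\big)$$
by switching. This does not decrease when another agent switches. The binary game is therefore supermodular, and $f$ induces a potential for it.

Let $\boldsymbol a^{(b)}$ be obtained from $\boldsymbol a$ by switching the agents with $a_i^*=b$ to $b$. Apply Remark 1 to the learners for proposal $b$, with the fixed comparison actions $\mathbf 1\{a_i^*=b\}$. They are active in $T/K$ rounds on average. Sum over agents using Lemma 1(c), and then over $b$. Since $b_t$ is independent of $\boldsymbol a_{t-1}$,
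$$\sum_{t=1}^T\mathbb E\Big[\frac1K\sum_bf\big(\boldsymbol a_{t-1}^{(b)}\big)-f(\boldsymbol a_t)\Big]\le NT\,\varepsilon(2,T/K).\tag{13}$$

Put $C^*:=\sum_{i<j}w_{ij}\mathbf 1\{a_i^*\ne a_j^*\}$. As in [23], every profile $\boldsymbol a$ satisfies
$$\sum_b\big(f(\boldsymbol a^{(b)})-f(\boldsymbol a)\big)\ge f(\boldsymbol a^*)-C^*-f(\boldsymbol a).\tag{14}$$
To see this, note that each term $h_i$, and each pair with $a_i^*=a_j^*$, is affected by exactly one move. That move gives it its value at $\boldsymbol a^*$. A pair with $a_i^*\ne a_j^*$ is affected by two moves, and contributes at least
$$-2w_{ij}\mathbf 1\{a_i=a_j\}\ge-w_{ij}\mathbf 1\{a_i=a_j\}-w_{ij}.$$

Insert (14) into (13) and telescope. Changing one action changes $f$ by at most $1$, so $f(\boldsymbol a_T)-f(\boldsymbol a_0)\le N$. We obtain
$$f(\boldsymbol a^*)-C^*-\frac1T\sum_{t=0}^{T-1}\mathbb Ef(\boldsymbol a_t)\le NK\Big(\varepsilon(2,T/K)+\frac1T\Big)=\mathcal O\big(NK^{4/3}T^{-1/3}\big).\qquad∎$$
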